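\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mendth}{\hfill\ensuremath{\vartriangle}}
\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\medskip}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cL{\mathcal{L}}
\def\cW{\mathcal{W}}

\begin{document}

\title{A Short Proof of Local Stability for the Integral Mean Control\\ of a Stochastic Dimerization Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the stabilization theorem of Briat and Khammash for the integral control of a mean dimer population, with the same bounds on the controller gain and on the monomer variance. It rests on one explicit power series and one cubic polynomial, and needs no exponential ergodicity theorem, sensitivity theorem or case analysis. When the variance is held at its equilibrium value, as in the original analysis, the stability statement is shown to hold for every set-point but one, at which it is false. This exception is then removed. When the variance evolves according to the master equation, the same cubic, together with standard operator theory, yields local exponential stability for every positive set-point under the same gain bound.
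\end{abstract}

\section{Introduction}

In-silico control regulates a cell population through a computer that measures a population average and adjusts a reaction rate in response; see e.g. \cite{Milias,BK18}. Moment equations are a natural model for such loops, but bimolecular reactions generally leave them open. Briat and Khammash \cite{BK13,BK18} showed that this need not prevent controller design. For a protein that dimerizes, their main stabilization result gives a range of integral gains that locally stabilize the mean dimer count. This range depends neither on the set-point nor on the dimerization rate. The result also bounds the equilibrium variance of the monomer.

Their proof has two stages. The first shows that every set-point is attained by some constant input. It uses an exponential ergodicity theorem, an argument by contradiction for large inputs, and the continuity of the stationary moments in the input. This continuity is an assumption in \cite{BK13}, and is deduced in \cite{BK18} from a general sensitivity theorem. The second stage treats the variance as an external input, distinguishes three cases, examines five equilibrium points, and minimizes the resulting gain bounds.

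The first part of the present paper shortens both stages. The first stage is replaced by a direct look at the stationary law of the monomer, which also shows that the required input is unique. In the second, we keep the linearization and the Routh--Hurwitz test of \cite{BK13,BK18}, but apply them only once: the sign of $2x_1-1$, where $x_1$ is the monomer mean, decides stability, and the gain bound is the Cauchy--Schwarz inequality. The stationary law itself is not new. It was found, in terms of Bessel functions, in the study of hydrogen recombination on dust grains \cite{Green,Biham}. The form used here reflects the known fact that annihilating particle systems are thinnings of coalescing ones; see e.g. \cite{AS}. We verify it directly.

If the variance is held exactly at its upper bound, there is no exponentially stable equilibrium. This degenerate case is noted within the proof in \cite{BK18}, although not in the statement, and we show that it does occur, for exactly one set-point. The second part of the paper is a complement which shows that the exception comes from holding the variance fixed. When the variance follows its actual dynamics, the conclusion holds for all set-points. The dependence of the variance on the controller state is discussed in \cite[Remark 9]{BK13}, but this closed loop is not analyzed in \cite{BK13,BK18}.\\

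\noindent\textbf{Outline.} Section \ref{sec:prel} describes the model. Section \ref{sec:main} contains the complete short proof. Section \ref{sec:cme}, on which that proof does not depend, treats the evolving variance.\\

\noindent\textbf{Notations.} A law $(p_n)$ on $\mathbb{Z}_{\ge0}$ is identified with its generating function $p(z)=\sum_np_nz^n$. A polynomial is Hurwitz if all its roots have negative real part.

\section{Preliminaries on the dimerization network}\label{sec:prel}

Let $\gamma_1,\gamma_2,b>0$. The network consists of the reactions
\[
\emptyset\stackrel{k_1}{\longrightarrow}\boldsymbol{X_1},\qquad
\boldsymbol{X_1}+\boldsymbol{X_1}\stackrel{b}{\longrightarrow}\boldsymbol{X_2},\qquad
\boldsymbol{X_1}\stackrel{\gamma_1}{\longrightarrow}\emptyset,\qquad
\boldsymbol{X_2}\stackrel{\gamma_2}{\longrightarrow}\emptyset,
\]
with propensities $k_1$, $\frac b2X_1(X_1-1)$, $\gamma_1X_1$ and $\gamma_2X_2$. Writing $x_i=\E[X_i]$, and $v$ for the variance of $X_1$, we have
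\begin{equation}\label{eq:syst}
\begin{aligned}
\dot x_1&=k_1-\gamma_1x_1-b\,(x_1^2-x_1+v),\\
\dot x_2&=-\gamma_2x_2+\tfrac b2\,(x_1^2-x_1+v).
\end{aligned}
\end{equation}
Given a set-point $\mu_*>0$, the controller is
\begin{equation}\label{eq:cl}
\dot I=\mu_*-x_2,\qquad k_1=k_c\max\{0,I\}.
\end{equation}
The gain and variance bounds of \cite{BK18} are
\[
\bar k_c:=2\gamma_2\left(2\gamma_1+\gamma_2+2\sqrt{\gamma_1(\gamma_1+\gamma_2)}\right)
=2\gamma_2\left(\sqrt{\gamma_1}+\sqrt{\gamma_1+\gamma_2}\right)^2,\qquad
\bar v:=\frac{2\gamma_2\mu_*}{b}+\frac14.
\]

The monomer count $X_1$ is a Markov chain by itself. For a constant input $k_1=k>0$, its master equation is $\dot p=\cL p$, where
\[
\cL p=(z-1)\left[kp-\gamma_1p'-\tfrac b2(1+z)p''\right].
\]
The chain is irreducible, and it is nonexplosive because its upward jumps form a Poisson process. Hence a law $\pi$ with $\cL\pi=0$ is its unique stationary law \cite[Section 3.5]{Norris}.

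\section{Mean control of the dimer with the variance as an input}\label{sec:main}

\subsection{Preliminary results}

We begin by identifying the equilibrium input.

\begin{proposition}\label{prop:stat}
For each constant input $k>0$, the monomer has a unique stationary law $\pi$, and $\pi$ has full support. The maps $m(k):=\E_\pi[X_1]$ and $S(k):=\E_\pi[X_1(X_1-1)]$ are increasing bijections of $(0,\infty)$.\mendth
\end{proposition}
\begin{proof}
Put $y:=(1+z)/2$ and $d_n:=\gamma_1n+\frac b2n(n-1)$, so that
\begin{equation}\label{eq:Ly}
\cL y^n=(z-1)\left(ky^n-\tfrac12d_ny^{n-1}\right).
\end{equation}
Let $N$ be a random variable with law $\rho$, and define $\pi$, by
\begin{equation}\label{eq:pi}
\rho_n\propto\frac{(2k)^n}{d_1\cdots d_n}\quad(n\ge0),\qquad \pi(z):=\sum_{n\ge0}\rho_ny^n.
\end{equation}
As $d_1\cdots d_n\ge\gamma_1^nn!$, the power series involved converge everywhere. The function $\pi$ has positive coefficients and $\pi(1)=1$. Since $2k\rho_n=d_{n+1}\rho_{n+1}$, identity \eqref{eq:Ly} gives $\cL\pi=0$. Differentiating $\pi$ at $z=1$ yields
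\[
m=\tfrac12\E[N],\qquad S=\tfrac14\E[N(N-1)].
\]
Both have the form $\E[f(N)]$, with $f$ nondecreasing and unbounded on $\mathbb{Z}_{\ge0}$ and $f(0)=0$. By \eqref{eq:pi}, $k\frac{d}{dk}\E[f(N)]=\operatorname{Cov}(N,f(N))>0$, and $\E[f(N)]\to0$ as $k\to0$. As $k\to\infty$, each $\rho_n\le d_{n+1}/(2k)$ tends to $0$, so that $\E[f(N)]\to\infty$.
\end{proof}

By \eqref{eq:syst}, the stationary dimer mean is $bS(k)/(2\gamma_2)$. It therefore equals $\mu_*$ for exactly one input $k^*>0$. We write $m^*$ and $v^*$ for the mean and the variance of the corresponding law $\pi$. Thus $v^*$ is the \emph{equilibrium variance}. Stability will come from the following fact.

\begin{lemma}\label{lem:cubic}
Let $0<\kappa<\bar k_c$ and $a\in\mathbb{R}$. The polynomial
\[
\chi_{a,\kappa}(s):=s(s+\gamma_2)(s+\gamma_1+a)+\kappa a/2
\]
is Hurwitz if and only if $a>0$.\mendth
\end{lemma}
\begin{proof}
A real monic Hurwitz polynomial has a positive constant term, so $a>0$ is necessary. If $a>0$, all the coefficients are positive, and the remaining Routh--Hurwitz condition follows from the Cauchy--Schwarz inequality:
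\[
\gamma_2(\gamma_1+a)\big(a+(\gamma_1+\gamma_2)\big)\ge\gamma_2a\left(\sqrt{\gamma_1}+\sqrt{\gamma_1+\gamma_2}\right)^2>\kappa a/2.
\]
\end{proof}

\subsection{Stabilization result}

As in \cite{BK18}, stability refers here to the state $(x_1,x_2,I)$, with the input $v$ held constant.

\begin{theorem}[Main stabilization result]\label{th:main}
Let $\gamma_1,\gamma_2,b,\mu_*>0$ and $0<k_c<\bar k_c$.
\begin{enumerate}[(a)]
\item The equilibrium variance satisfies $v^*\in(0,\bar v]$. The equality $v^*=\bar v$ holds for exactly one set-point $\mu_*=\mu_c(\gamma_1,\gamma_2,b)$.
\item For every constant $v\in[0,\bar v)$, and in particular for $v=v^*$ when $\mu_*\ne\mu_c$, the system \eqref{eq:syst}--\eqref{eq:cl} has exactly one locally exponentially stable equilibrium in the positive orthant, and $x_2=\mu_*$ there. For $v\ge\bar v$ it has none.\mendth
\end{enumerate}
\end{theorem}
\begin{proof}
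(a) We have $v^*>0$ because $\pi$ has full support, and
\begin{equation}\label{eq:var}
v^*=S(k^*)+m^*-(m^*)^2=\bar v-\left(m^*-\tfrac12\right)^2.
\end{equation}
By Proposition \ref{prop:stat}, $m^*=\frac12$ for exactly one set-point.

(b) The equilibria with $x_1\ge0$ are given by
\[
x_2=\mu_*,\qquad\left(x_1-\tfrac12\right)^2=\bar v-v,\qquad k_cI=\gamma_1x_1+2\gamma_2\mu_*>0.
\]
Near any of them the vector field is smooth, and its Jacobian there is
\[
\begin{bmatrix}-\gamma_1-a&0&k_c\\ a/2&-\gamma_2&0\\0&-1&0\end{bmatrix},\qquad a:=b(2x_1-1),
\]
with characteristic polynomial $\chi_{a,k_c}$. Local exponential stability is equivalent to this polynomial being Hurwitz \cite[Chapter 4]{Khalil}, hence to $x_1>\frac12$ by Lemma \ref{lem:cubic}. This selects the single root $x_1=\frac12+\sqrt{\bar v-v}$ if $v<\bar v$, and no root otherwise.
\end{proof}

\subsection{Example}

Take $\gamma_1=\gamma_2=1$ and $b=4$. Then $d_1\cdots d_n=(2n)!/2^n$ and, with $r:=2\sqrt k$,
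\[
\pi(z)=\frac{\cosh(r\sqrt y)}{\cosh r},\qquad m=\frac r4\tanh r.
\]
The exceptional set-point corresponds to $r\tanh r=2$, which gives $\mu_c=(k-m)/2=(r^2-2)/8\simeq0.283$. At this set-point, with $v$ held at $v^*$, the Jacobian is singular for every gain. No proof can therefore remove the exception from Theorem \ref{th:main}(b).

Note also that, by \eqref{eq:var}, the stable equilibrium for $v=v^*$ has $x_1=\max\{m^*,1-m^*\}$. When $\mu_*<\mu_c$, this is not the stationary monomer mean. Both defects disappear once the variance is allowed to evolve.

\section{Mean control of the dimer with an evolving variance}\label{sec:cme}

\subsection{Problem formulation}

Now let $v(t)$ be the actual variance of $X_1(t)$, assumed finite at $t=0$. The closed-loop state is $(p,x_2,I)$, where $p$ is the law of $X_1$. From here on, $\cL$, $\rho$ and $\pi$ refer to the input $k=k^*$.

Let $\cW$ be the Banach space of series $q=(z-1)\sum_nr_nz^n$ with $\|q\|:=\sum_n|r_n|<\infty$, and put $\ell q:=\sum_nr_n$. If $q$ is the difference of the laws of two integrable counts $X$ and $X'$, then $r_n=\P[X>n]-\P[X'>n]$. In that case $\ell q=\E[X]-\E[X']$ and $\|q\|\le\E|X-X'|$. In fact, $\|q\|$ is the Wasserstein distance between the two laws.

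Two textbook facts will be used.
\begin{enumerate}[(F1)]
\item A densely defined nonnegative symmetric operator has a nonnegative self-adjoint extension, which is a restriction of its adjoint \cite[Theorem X.23]{RS}.
\item Let $G_0$ generate an exponentially stable $C_0$-semigroup, and let $F$ be bounded and of finite rank. If $G_0+F$ has no eigenvalue with nonnegative real part, then its semigroup is exponentially stable \cite[Section V.3]{EN}.
\end{enumerate}

\subsection{Preliminary results}

The first result concerns the open loop. It uses the standard coupling of annihilating systems; see e.g. \cite[Section 2]{AS}.

\begin{lemma}\label{lem:contr}
The transition semigroup $P_t$ of the monomer is a $C_0$-semigroup on $\cW$ with $\|P_t\|\le e^{-\gamma_1t}$. Its generator $Q$ agrees with $\cL$ on the polynomials in $\cW$.\mendth
\end{lemma}
\begin{proof}
Start two copies from $n$ and $n+1$, and let them share all productions and all reactions among their common molecules. The extra molecule degrades at rate $\gamma_1$, after which the copies coincide. If it dimerizes instead, the copies again differ by one molecule. Hence $\|P_t(z^{n+1}-z^n)\|\le e^{-\gamma_1t}$. This proves the bound, since these vectors are the unit basis of $\cW\cong\ell^1$. For a polynomial $q\in\cW$, the backward Kolmogorov equation gives $P_tq-q=\int_0^tP_\tau\cL q\,d\tau$. As such polynomials are dense, the other claims follow.
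\end{proof}

The second result states that, at each frequency, the exact linear response has the form already met in Section \ref{sec:main}, up to a factor $\theta\le1$. The operator $\gamma_1+A$ in its proof is the one that appears in the intertwining relations for birth--death processes \cite{CJ}. The last step is the usual Rayleigh quotient argument.

\begin{lemma}\label{lem:resp}
Let $\Re s\ge0$ and $q:=(s-Q)^{-1}\big((z-1)\pi\big)$. There exist $a>0$ and $\theta\in(0,1]$, depending on $s$, such that
\[
1-(s+\gamma_1)\,\ell q=\frac{\theta a}{s+\gamma_1+a}.
\]
\mendth
\end{lemma}
\begin{proof}
In $\ell^2(\rho)$, with $\langle g,h\rangle=\sum_n\rho_ng_n\bar h_n$ and norm $\|\cdot\|_\rho$, consider
\[
(Ah)_n:=2k(h_n-h_{n+1})+d_n(h_n-h_{n-1})+bnh_n.
\]
On finitely supported sequences, $A$ is symmetric and
$\langle Ah,h\rangle=\sum_n\rho_n\big(2k|h_{n+1}-h_n|^2+bn|h_n|^2\big)\ge0$.
Extend it by (F1). The extension acts by the same formula, because the adjoint does. Let $h$ be the solution of
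\begin{equation}\label{eq:h}
(s+\gamma_1)h+Ah=\mathbf 1.
\end{equation}

\textbf{Step 1.} We show that $\ell q=\langle h,\mathbf 1\rangle$. The polynomials $e_n:=(z-1)y^n=2(y^{n+1}-y^n)$ satisfy $\|e_n\|=\ell e_n=1$ and, by \eqref{eq:Ly},
\[
Qe_n=2ke_{n+1}-(2k+d_{n+1})e_n+d_ne_{n-1}.
\]
Since $\sum_nn^2\rho_n|h_n|<\infty$ by Cauchy--Schwarz, the closed operator $Q$ may be applied term by term to $\sum_n\rho_nh_ne_n$. Using $2k\rho_n=d_{n+1}\rho_{n+1}$ and $d_{n+1}-d_n=\gamma_1+bn$, we get
\[
(s-Q)\sum_n\rho_nh_ne_n=\sum_n\rho_n\big((s+\gamma_1)h+Ah\big)_ne_n=\sum_n\rho_ne_n=(z-1)\pi.
\]
Thus $q=\sum_n\rho_nh_ne_n$, and the claim follows.

\textbf{Step 2.} By Step 1 and \eqref{eq:h}, the quantity to be computed is $c:=\langle Ah,\mathbf 1\rangle$. We have $Ah\ne0$: otherwise $h$ would be a nonzero constant by \eqref{eq:h}, and then $(Ah)_1=bh_1\ne0$. As $A\ge0$, it follows that $\langle h,Ah\rangle>0$. Put $a:=\|Ah\|_\rho^2/\langle h,Ah\rangle>0$. The inner product of \eqref{eq:h} with $Ah$ gives
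\[
\bar c=(s+\gamma_1+a)\langle h,Ah\rangle\ne0.
\]
Therefore $c=|c|^2/\bar c=\theta a/(s+\gamma_1+a)$, where $\theta:=|c|^2/\|Ah\|_\rho^2$ lies in $(0,1]$ by Cauchy--Schwarz.
\end{proof}

\subsection{Stabilization result}

\begin{theorem}\label{th:cme}
Let $\gamma_1,\gamma_2,b,\mu_*>0$ and $0<k_c<\bar k_c$. The closed loop with state $(p,x_2,I)$ has the unique equilibrium $(\pi,\mu_*,I^*)$, where $I^*=k^*/k_c$, and its variance lies in $(0,\bar v]$. There exist $C,\varepsilon,\delta>0$ such that
\[
D(t):=\|p(t)-\pi\|+|x_2(t)-\mu_*|+|I(t)-I^*|
\]
satisfies $D(t)\le Ce^{-\varepsilon t}D(0)$ for all $t\ge0$ whenever $D(0)\le\delta$. In particular, $(x_1,x_2,I)$ then converges exponentially to the positive point $(m^*,\mu_*,I^*)$.\mendth
\end{theorem}
\begin{proof}
At an equilibrium, $x_2=\mu_*$ and $p$ is stationary for a constant input. The zero input would give $X_1=0$ and $x_2=0$, so the input is $k^*$. The variance bound is Theorem \ref{th:main}(a).

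Put $q:=p-\pi$, $w:=(x_1-m^*)+2(x_2-\mu_*)$ and $u:=k_c(I-I^*)$. The change of input adds the bounded term $u(z-1)p$ to the master equation, and the variance cancels from $\dot w$. As long as $|u|<k^*$, the closed loop therefore reads
\begin{equation}\label{eq:full}
\begin{aligned}
\dot q&=Qq+u(z-1)\pi+u(z-1)q,\\
\dot w&=u-\gamma_1\ell q-\gamma_2(w-\ell q),\\
\dot u&=-\tfrac{k_c}{2}(w-\ell q),
\end{aligned}
\end{equation}
in the variation-of-constants sense. The only nonlinear term is $u(z-1)q$, whose norm is at most $2|u|\,\|q\|$. The linear part $G$ is a bounded finite-rank perturbation of $\operatorname{diag}(Q,-1,-1)$, which is exponentially stable by Lemma \ref{lem:contr}.

Suppose that $(q,w,u)$ is an eigenvector of $G$ for an eigenvalue $s$ with $\Re s\ge0$. If $u=0$, the first row gives $q=0$ and the third gives $w=0$. We may thus take $u=1$, and $q$ is then as in Lemma \ref{lem:resp}. The second row gives $(s+\gamma_2)(w-\ell q)=1-(s+\gamma_1)\ell q$, so the third becomes
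\[
s(s+\gamma_2)+\frac{k_c}{2}\,\frac{\theta a}{s+\gamma_1+a}=0.
\]
This says that $\chi_{a,\theta k_c}(s)=0$, which contradicts Lemma \ref{lem:cubic}. By (F2), $\|e^{tG}\|\le Me^{-2\varepsilon t}$ for some $M\ge1$ and $\varepsilon>0$, where $\xi=(q,w,u)$ is given the norm $|\xi|=\|q\|+|w|+|u|$.

The nonlinearity is Lipschitz on bounded sets, so \eqref{eq:full} has a unique solution, which continues as long as it stays bounded. While $|\xi|\le\eta:=\min\{k^*/2,\varepsilon/(2M)\}$, we have
\[
|\xi(t)|\le Me^{-2\varepsilon t}|\xi(0)|+\varepsilon\int_0^te^{-2\varepsilon(t-\tau)}|\xi(\tau)|\,d\tau,
\]
and Gronwall's inequality gives $|\xi(t)|\le Me^{-\varepsilon t}|\xi(0)|$. If $|\xi(0)|<\eta/M$, the level $\eta$ is never reached, so this estimate holds for all $t\ge0$. Since $D$ and $|\xi|$ are equivalent norms and $|x_1-m^*|\le\|q\|$, the result follows.
\end{proof}

\end{document}
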